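\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ext}{{\wedge^2}}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\emph{Proof:} }{\hfill$\Box$}

\begin{document}
\begin{frontmatter}

\title{Near-optimal path-complete positivity requires $\eps^{-\Theta(n^3)}$ cones in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One norm is enough to certify the growth rate of a switching linear system to any accuracy. We study how many cones a path-complete automaton needs to certify the rate of projective contraction within $\eps$, under arbitrary switching. For finite families of $n\times n$ matrices with entries in $[1,2]$, the worst case as $\eps\to0$ is $\eps^{-\Theta(n^3)}$, even though the cones may have any shape. The exponent is $n^3/2+O(n^2)$ for deterministic automata and at least $n^3/4-O(n^2)$ for general ones. These lower bounds hold on open sets of families whose cardinality depends on $\eps$. We also construct, in each large dimension, one fixed family of singular positive matrices that forces a cubic exponent for all small $\eps$. Its projective transients grow polynomially with a degree quadratic in $n$, whereas the degree for norms is at most $n-1$.
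\end{abstract}

\end{frontmatter}

\section{Introduction}

A positive system forgets the direction of its initial condition. The classical explanation, due to \cite{Birkhoff}, is that a linear map sending a cone into its interior contracts the Hilbert metric of that cone. The cone thus plays the role that a ball plays in Lyapunov theory. \cite{FJS} carried this analogy over to the path-complete Lyapunov functions of \cite{AJPR}. They attach a cone to each state of an automaton and ask that each transition map one cone strictly into the next. They show that this certifies a projective contraction ratio $\gamma<1$, and they raise the question of a \emph{joint projective radius}, which would be the counterpart of the joint spectral radius.

The present paper asks how close $\gamma$ can be brought to the true rate $\rho$ of projective contraction, and at what cost. For stability the answer is simple: by \cite{RS}, a single norm certifies the joint spectral radius to any prescribed accuracy. Under arbitrary switching, an automaton helps only when the norms are confined to a template, such as quadratic forms. One might expect a single well-chosen cone to do as well.

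We show that it does not, and we measure the failure. The switching is arbitrary throughout, and the cones may have any shape.
\begin{itemize}
\item For a finite family with a common contracting cone, a deterministic automaton with $O(\eps^{-(n-1)(\binom n2+1)})$ states certifies $\rho+\eps$. For entries in $[1,2]$ the implied constant depends only on $n$, and not on the number of matrices (Theorem~\ref{thm:upper}).
\item Over this last class, the leading term $n^3/2$ of the exponent is optimal for deterministic automata, and no other automata can improve it by more than a factor of two. The examples depend on $\eps$ and survive small perturbations (Theorem~\ref{thm:worst}).
\item A cubic exponent, $n^3/216-O(n^2)$, is already forced by a fixed family of singular positive matrices (Theorem~\ref{thm:fixed}).
\end{itemize}

Several qualitative converse theorems are known. For invertible matrices, an exponential gap between singular values is equivalent to the existence of an invariant multicone \citep{ABY,BG}. It is also captured by path-complete families of quadratic cones \citep{BFJ,BJ}. Algorithms for finding a common invariant cone are developed by \cite{MP}. The lower bounds closest to ours are those of \cite{AJ}, which concern Lyapunov functions of restricted algebraic form. We are not aware of an earlier lower bound, in terms of the accuracy, on the number of unrestricted cones.

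Section~\ref{sec:defs} defines the radius and its certificates, and Section~\ref{sec:upper} builds near-optimal certificates. Section~\ref{sec:test} develops a test for proving that every certificate is large. Section~\ref{sec:examples} applies it to two constructions.

\section{Certified versus asymptotic contraction}\label{sec:defs}

Consider the system $x^+=A_\sigma x$, where $\cM=\{A_\sigma\mid\sigma\in\Sigma\}$ is a finite family of real $n\times n$ matrices, $n\ge2$. For a word $w=\sigma_1\dots\sigma_\ell$ of length $|w|=\ell$, write $A_w=A_{\sigma_\ell}\cdots A_{\sigma_1}$. The empty word gives the identity. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

Cones are closed, convex, pointed and solid. We write $\cK^*$ for the dual cone and $\pm\cK$ for $\cK\cup(-\cK)$. The Hilbert metric on $\inte\cK$ is
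\begin{equation}\label{eq:hilbert}
d_\cK(x,y)=\max_{s,s'\in\cK^*\setminus\{0\}}\log\frac{(s^\top x)(s'^\top y)}{(s^\top y)(s'^\top x)}.
\end{equation}
Equivalently, it is the least $\log(b/a)$ over $a,b>0$ such that $x-ay$ and $by-x$ lie in $\cK$.

Suppose that $A(\cK\setminus\{0\})\subseteq\inte\cK'$, and let $\Delta$ be the $d_{\cK'}$-diameter of this image. The Birkhoff--Hopf theorem \citep{Birkhoff,EN} states that the Lipschitz constant of $A$ from $d_\cK$ to $d_{\cK'}$ is $\tanh(\Delta/4)$. We call it the \emph{ratio} of $A$ from $\cK$ to $\cK'$.

\begin{definition}
An automaton $(Q,\Sigma,\delta)$ is \emph{path-complete} if every finite word labels a path. It is \emph{deterministic} if each state has exactly one outgoing transition for each letter. A \emph{$\gamma$-certificate} for $\cM$ is a path-complete automaton with cones $(\cK_q)_{q\in Q}$ such that, for each transition $q\stackrel{\sigma}{\to}q'$,
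$$
A_\sigma(\cK_q\setminus\{0\})\subseteq\inte\cK_{q'}
$$
with ratio at most $\gamma$. The least number of states of a $\gamma$-certificate is $N(\cM,\gamma)$. The least number for a deterministic one is $\Nd(\cM,\gamma)$.
\end{definition}

This is strict path-complete positivity together with the contraction estimate of \cite{FJS}. The quantity being estimated can be defined without cones. Let $\ext A$ be the second exterior power of $A$, which acts on a space of dimension $D:=\binom n2$. For $A\ne0$, the number
$$
\pi(A):=\|\ext A\|/\|A\|^2\le1
$$
is the second singular value of $A$ divided by the first.

\begin{definition}
If no product $A_w$ vanishes, the \emph{joint projective radius} of $\cM$ is
$$
\rho(\cM):=\limsup_{\ell\to\infty}\max_{|w|=\ell}\pi(A_w)^{1/\ell}.
$$
\end{definition}

This is the rate of the singular value gap considered by \cite{BG}.

\begin{prop}\label{prop:sound}
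If $\cM$ has a $\gamma$-certificate, then $\rho(\cM)\le\gamma$.
\end{prop}
\begin{proof}
Let $A$, $\cK$, $\cK'$ and $\Delta$ be as above. We claim that
\begin{equation}\label{eq:pidelta}
\pi(A)\le C\Delta,
\end{equation}
with $C$ depending only on the two cones. We may assume $\Delta\le1$. Two vectors of the image can be scaled to $y,y'$ with $y'-y\in\cK'$ and $e^\Delta y-y'\in\cK'$. Since $\cK'$ is pointed, $|y'-y|\le C\Delta|y|$, and so $|y\wedge y'|\le C\Delta|y||y'|$. Applying this to the images of a fixed basis contained in $\cK$ gives \eqref{eq:pidelta}.

Now assume $\gamma<1$, the other case being trivial. Along a path of length $\ell\ge1$, the image of the first cone in the last has diameter
\begin{equation}\label{eq:diam}
\Delta\le4\gamma^{\ell-1}\artanh\gamma.
\end{equation}
There are finitely many cones, so the result follows.
\end{proof}

Let $\cP_n$ be the class of finite families of $n\times n$ matrices with entries in $[1,2]$. On this class the orthant alone is a $\frac13$-certificate, because $\Delta\le\log4$. The positivity of these systems is therefore evident, and only the rate is at issue.

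\section{Certificates with a near-optimal ratio}\label{sec:upper}

Fix cones $\cK,\cK'$ with $\cK'\setminus\{0\}\subseteq\inte\cK$, and suppose that
\begin{equation}\label{eq:pair}
A_\sigma(\cK\setminus\{0\})\subseteq\cK'\setminus\{0\}\qquad\forall\sigma\in\Sigma.
\end{equation}
Every finite family with a common contracting cone admits such a pair. The orthant and $\{x\ge0\mid x_i\le2x_j\ \forall i,j\}$ form a pair for all of $\cP_n$. Unless stated otherwise, constants in this section depend only on the pair, and $\rho=\rho(\cM)$.

Choose a unit vector $f\in\inte\cK^*$. Let $\Omega,\Omega'$ be the sections of $\cK,\cK'$ by the hyperplane $f^\top x=1$, and put
$$
\phi_w(x)=A_wx/f^\top A_wx,\qquad x\in\Omega.
$$
Choose $r_0>0$ such that $\cK$ contains the closed ball of radius $r_0$ around each point of $\Omega'$. For every word $w$, every $u\in\Omega'$ and every $x\in\Omega$,
\begin{equation}\label{eq:distortion}
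\|A_w\|\le Cf^\top A_wu,\qquad
\Big|\frac{f^\top A_wx}{f^\top A_wu}-1\Big|\le\frac{|x-u|}{r_0}.
\end{equation}
Indeed, for a unit vector $y$, both vectors $A_w(u\pm r_0y)$ lie in $\cK$. Applying $f^\top$ gives the second inequality. Their norms add up to at most $Cf^\top A_wu$, which gives the first.

\subsection{A uniform bound on transients}

For norms of products, a transient bound that is uniform in the family was conjectured by \cite{EW} and obtained by \cite[Theorem~2.1]{CS}. We need a projective counterpart. Its proof belongs to the same circle of ideas: it starts from the norm of \cite{RS} and rescales it diagonally.

\begin{lem}\label{lem:transient}
For every $\eps\in(0,1]$ and every word $w$,
$$
\pi(A_w)\le C\eps^{-(D-1)}(\rho+\eps)^{|w|}.
$$
\end{lem}
\begin{proof}
Let $\eta\in(0,1]$ and $\lambda=\rho+\eta$. The formula
$$
\nu(z)=\sup_v\frac{|\ext A_v\,z|}{\lambda^{|v|}\|A_v\|^2}
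$$
defines a norm on $\ext\re^n$. By submultiplicativity,
$$
\nu(\ext A_v\,z)\le\lambda^{|v|}\|A_v\|^2\nu(z).
$$
By John's theorem there are an orthonormal basis and a matrix $S=\operatorname{diag}(a_1,\dots,a_D)$, with $a_1\ge\dots\ge a_D>0$, such that $|Sz|\le\nu(z)\le\sqrt D\,|Sz|$.

Fix $w=\sigma_1\dots\sigma_\ell$ and $u_0\in\Omega'$, and set
$$
u_t=\phi_{\sigma_t}(u_{t-1}),\qquad
B_t=\frac{\ext A_{\sigma_t}}{(f^\top A_{\sigma_t}u_{t-1})^2}.
$$
Call a sequence of matrices \emph{$(C,\lambda)$-bounded} if every product of $j\ge0$ consecutive terms has norm at most $C\lambda^j$. A product of consecutive $B_t$ has the form $\ext A_v/(f^\top A_vu)^2$ with $u\in\Omega'$. By \eqref{eq:distortion}, $\|B_t\|\le C$, and $(SB_tS^{-1})$ is $(C_0,\lambda)$-bounded for a constant $C_0$. Expanding the products shows that a perturbation of each term by at most $\beta$ turns a $(C_0,\lambda)$-bounded sequence into a $(C_0,\lambda+C_0\beta)$-bounded one.

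Cut $\{1,\dots,D\}$ into blocks after each $i$ with $a_i/a_{i+1}>1/\eta$. Obtain a diagonal matrix $S'$ from $S$ by reducing these quotients to $1/\eta$ and keeping the other consecutive quotients. Its condition number is at most $\eta^{-(D-1)}$. Write $B_t=U_t+E_t$, with $U_t$ block upper triangular and $E_t$ strictly block lower triangular. Comparing entries gives
$$
\|SE_tS^{-1}\|\le C\eta,\qquad\|S'E_tS'^{-1}\|\le C\eta.
$$
Hence $(SU_tS^{-1})$ is $(C_0,\lambda+C\eta)$-bounded.

Passing from $S$ to $S'$ acts on a block upper triangular matrix, one cut at a time, by
$$
\begin{bmatrix}X&Y\\0&Z\end{bmatrix}\mapsto
\begin{bmatrix}X&\tau Y\\0&Z\end{bmatrix},\qquad0<\tau\le1.
$$
The new matrix is a convex combination of the old one and its conjugate by $\operatorname{diag}(I,-I)$, so the norm does not increase. Thus $(S'U_tS'^{-1})$ is also $(C_0,\lambda+C\eta)$-bounded. Restoring $E_t$, we find that $(S'B_tS'^{-1})$ is $(C_0,\rho+C_1\eta)$-bounded for a constant $C_1\ge1$. Therefore
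$$
\pi(A_w)\le C\|B_\ell\cdots B_1\|\le C\eta^{-(D-1)}(\rho+C_1\eta)^\ell.
$$
Take $\eta=\eps/C_1$.
\end{proof}

\subsection{From transients to cones}

The cones will be small balls in a metric adapted to the dynamics, and the automaton will track their centers.

\begin{thm}\label{thm:upper}
There is a constant $C=C(\cK,\cK')$ such that every finite family satisfying \eqref{eq:pair} has, for all $\eps\in(0,1]$,
$$
\Nd(\cM,\rho(\cM)+\eps)\le C\eps^{-(n-1)(\binom n2+1)}.
$$
In particular, $\rho(\cM)$ is the infimum of the ratios of its certificates.
\end{thm}
\begin{proof}
It suffices to certify $\rho+10\eps$ for $\eps\le1/2$. Put $\lambda=\rho+\eps$ and
$$
\mu(x,y)=\sup_w\lambda^{-|w|}|\phi_w(x)-\phi_w(y)|,\qquad x,y\in\Omega.
$$
Points $p,p'\in\Omega$ satisfy $|p-p'|\le|p\wedge p'|\le C|p-p'|$. With \eqref{eq:distortion}, this gives $|\phi_w(x)-\phi_w(y)|\le C\pi(A_w)|x-y|$ on $\Omega'$. By Lemma~\ref{lem:transient},
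\begin{equation}\label{eq:E}
\mu(x,y)\le E|x-y|\ \text{ on }\Omega',\qquad E=C\eps^{-(D-1)}.
\end{equation}
Since $\phi_\sigma(\Omega)\subseteq\Omega'$, the function $\mu$ is finite on $\Omega$. It is a metric, it dominates the Euclidean distance, and each $\phi_\sigma$ is $\lambda$-Lipschitz for it.

Let $r=\eps r_0$. For $u\in\Omega'$, let $\cK_u$ be the cone generated by
$$
\Omega_u=\{x\in\Omega\mid\mu(x,u)\le r\}.
$$
This set is closed and convex, since it is defined by the inequalities $|A_wx-\phi_w(u)f^\top A_wx|\le r\lambda^{|w|}f^\top A_wx$. It is also nearly symmetric about $u$. To see this, define for $y\perp f$
$$
\nu_u(y)=\sup_w\frac{|A_wy-\phi_w(u)f^\top A_wy|}{\lambda^{|w|}f^\top A_wu}\ge|y|.
$$
For $y=x-u$, the numerator equals $(f^\top A_wx)|\phi_w(x)-\phi_w(u)|$. Whenever $f^\top x=1$ and $|x-u|\le r$, the estimate \eqref{eq:distortion} therefore gives
\begin{equation}\label{eq:sym}
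(1-\eps)\mu(x,u)\le\nu_u(x-u)\le(1+\eps)\mu(x,u).
\end{equation}
So $\nu_u$ is a norm, and $\Omega_u$ contains the $\nu_u$-ball of center $u$ and radius $(1-\eps)r$. In particular $\cK_u$ is solid.

Let $Q\subseteq\Omega'$ be a Euclidean $(\eps r/E)$-net of $\Omega'$ with
\begin{equation}\label{eq:count}
|Q|\le C(E/\eps^2)^{n-1}.
\end{equation}
For each $u\in Q$ and $\sigma\in\Sigma$, use \eqref{eq:E} to choose one transition $u\stackrel{\sigma}{\to}u'$ with $\mu(\phi_\sigma(u),u')\le\eps r$. Put
$$
\gamma=(\rho+2\eps)\frac{1+\eps}{1-\eps}\le\rho+10\eps.
$$
If $\gamma\ge1$, the cone $\cK$ alone is a $\gamma$-certificate. Otherwise, let $x\in\phi_\sigma(\Omega_u)$. Then $\mu(x,u')\le(\rho+2\eps)r\le r$. By \eqref{eq:sym}, both points $u'\pm(x-u')/\gamma$ lie in the $\nu_{u'}$-ball of center $u'$ and radius $(1-\eps)r$. Hence $x\in\inte\cK_{u'}$, and $\cK_{u'}$ contains $x-(1-\gamma)u'$ and $(1+\gamma)u'-x$. It follows that $d_{\cK_{u'}}(x,u')\le2\artanh\gamma$.

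The image of $\cK_u$ thus has diameter at most $4\artanh\gamma$, and the ratio is at most $\gamma$. The count follows from \eqref{eq:E} and \eqref{eq:count}, and the last assertion from Proposition~\ref{prop:sound}.
\end{proof}

\subsection{Invertible irreducible families}

The algorithm of \cite{FJS} is analyzed for invertible matrices with no common invariant subspace. Under these assumptions the exponent drops, provided that the constant may depend on the family.

\begin{prop}\label{prop:generic}
Suppose that $\cM$ satisfies \eqref{eq:pair}, consists of invertible matrices, and has no nontrivial common invariant subspace. Then $\Nd(\cM,\rho+\eps)\le C_\cM\,\eps^{-2(n-1)}$ for $\eps\in(0,1]$.
\end{prop}
\begin{proof}
It is enough to show $\pi(A_w)\le C_\cM\rho^{|w|}$, since $E$ in \eqref{eq:E} and \eqref{eq:count} can then be taken constant. Note that $0<\rho\le1$ by invertibility.

In characteristic zero, a tensor product of completely reducible finite-dimensional representations of a group is completely reducible \citep{Chevalley}. So $\ext\re^n$ is a direct sum of subspaces $W$ that are irreducible under the matrices $\ext A_\sigma$. Fix one of them, and put
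$$
T_w=\ext A_w|_W,\qquad\chi(w)=\frac{\|T_w\|}{\rho^{|w|}\|A_w\|^2}.
$$
We bound $\chi$ by the quasi-multiplicativity argument of \cite{Feng}. By irreducibility, each nonzero linear map $T$ on $W$ has $TT_vT\ne0$ for some word $v$. By compactness, there is a finite set $F$ of words such that $\max_{v\in F}\|TT_vT\|$ is bounded away from zero for $\|T\|=1$. Hence there is $a>0$ such that each $w$ admits $v\in F$ with $\chi(wvw)\ge a\chi(w)^2$.

If $a\chi(w)>1$ for some $w$, iteration produces words $w_j$ of length $O(2^j)$ with $a\chi(w_j)\ge(a\chi(w))^{2^j}$. This contradicts the definition of $\rho$. So $\chi\le1/a$ on each summand.
\end{proof}

\section{A test for large certificates}\label{sec:test}

A nondeterministic automaton can guess the future of the switching signal and choose its cone accordingly. A lower bound must defeat all such guesses. We use the fact that a state serves every combination of the pasts that reach it and the futures that leave it. This is the rectangle argument of communication complexity \citep{KN}, which we combine with a volume estimate.

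\subsection{Covering a grid}

For integers $k,H\ge1$, let
$$
\Gamma_H=\{0,1/H,\dots,(H-1)/H\}^k.
$$

\begin{lem}\label{lem:cover}
Let $U_1,\dots,U_N\subseteq\Gamma_H$ and $\tau=N^{-1/k}/10$, and suppose $H\ge2k/\tau$. There are $\xi_0,g\in\Gamma_H$ such that every $U_q$ containing $\xi_0$ has two points $\xi,\xi'$ with $|g^\top(\xi-\xi')|>\tau$.
\end{lem}
\begin{proof}
For nonempty $U_q$, let $G_q$ be the set of $g\in\Gamma_H$ with $|g^\top(\xi-\xi')|\le\tau$ for all $\xi,\xi'\in U_q$. Add the cube $[0,1/H]^k$ to $U_q$ and to $G_q$, obtaining compact sets $U$ and $G$. For $g\in G$ and $\xi,\xi'\in U$,
$$
|g^\top(\xi-\xi')|\le\tau+2k/H\le2\tau.
$$
Fix $\xi\in U$, and choose $y_1,\dots,y_k\in U-\xi$ maximizing $V=|\det(y_1,\dots,y_k)|>0$. By Cramer's rule, every point of $U-\xi$ has coordinates in $[-1,1]$ in this basis. So $\operatorname{vol}U\le2^kV$. The constraints $|g^\top y_i|\le2\tau$ give $\operatorname{vol}G\le(4\tau)^k/V$. Hence
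$$
|U_q||G_q|/H^{2k}\le(8\tau)^k<1/N.
$$
Some pair $(\xi_0,g)$ therefore lies in none of the sets $U_q\times G_q$.
\end{proof}

\subsection{Cross ratios along a path}

\begin{lem}\label{lem:test}
Consider a $\gamma$-certificate with $N$ states, $0<\gamma\le1/2$. Let $\kappa>0$. Suppose that, for $\xi,\eta,g,v\in\Gamma_H$, we are given nonzero vectors $x_\xi,s_\eta$, words $\alpha_\xi,\omega_\eta$, and words $w_{gv}$ of a common length $\ell\ge1$, with the following properties.
\begin{itemize}
\item[(i)] If a path labeled $\alpha_\xi$ ends at $q$, then $x_\xi\in\pm\cK_q$. If a path labeled $\omega_\eta$ starts at $q$, then $s_\eta\in\pm\cK_q^*$.
\item[(ii)] For all choices of the indices, the $2\times2$ matrix $Z=[s_\eta\ s_{\eta'}]^\top A_{w_{gv}}[x_\xi\ x_{\xi'}]$ satisfies
$$
|\det Z|\ge\kappa\,|g^\top(\xi-\xi')|\,|v^\top(\eta-\eta')|\,|Z_{12}Z_{21}|.
$$
\end{itemize}
Then, with $c_k>0$ depending only on $k$,
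$$
N\ge c_k\min\{H^k,(\kappa/\gamma^\ell)^{k/2}\}.
$$
If the automaton is deterministic, $k/2$ can be replaced by $k$.
\end{lem}
\begin{proof}
Let $\tau=N^{-1/k}/10$. If $H<2k/\tau$, then $N>(H/20k)^k$ and we are done. Otherwise apply Lemma~\ref{lem:cover} to each of the collections
$$
U_q=\{\xi\mid x_\xi\in\pm\cK_q\},\qquad V_q=\{\eta\mid s_\eta\in\pm\cK_q^*\}.
$$
This gives pairs $(\xi_0,g)$ and $(\eta_0,v)$. Take a path labeled $\alpha_{\xi_0}w_{gv}\omega_{\eta_0}$, and let $q,q'$ be its states just before and just after $w_{gv}$. By (i), $\xi_0\in U_q$ and $\eta_0\in V_{q'}$. So there are $\xi,\xi'\in U_q$ and $\eta,\eta'\in V_{q'}$ with
$$
|g^\top(\xi-\xi')|>\tau,\qquad|v^\top(\eta-\eta')|>\tau.
$$
The entries of the corresponding $Z$ are nonzero, because $A_{w_{gv}}$ maps $\cK_q\setminus\{0\}$ into $\inte\cK_{q'}$. The cross ratio $Z_{11}Z_{22}/(Z_{12}Z_{21})$ does not depend on the signs of the four vectors. By \eqref{eq:hilbert} and \eqref{eq:diam}, it is positive and its logarithm has modulus at most $4\gamma^{\ell-1}\artanh\gamma$. Thus
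$$
|\det Z|\le C\gamma^\ell|Z_{12}Z_{21}|
$$
with an absolute constant $C$. Now (ii) gives $\kappa\tau^2\le C\gamma^\ell$, which is the first claim.

In a deterministic automaton every word can be read from every state, so $V_{q'}=\Gamma_H$ for all $q'$. We may then use $v=\eta=(1-1/H,0,\dots,0)$ and $\eta'=0$. The same argument gives $\kappa\tau/4\le C\gamma^\ell$.
\end{proof}

\section{Positive systems that need many cones}\label{sec:examples}

Both constructions carry information through a chain of about $n^2$ stages in a space of dimension $n$. The stages are indexed by pairs of coordinates. Any attempt to return to an earlier stage makes the product collapse to rank one, and this keeps $\rho$ small. A combinatorial precedent for such chains is the quadratic synchronization delay of local automata \citep{BS}.

All our matrices will be close to $e_0e_0^\top$, where $e_0$ is the first basis vector. This projection is similar, by a rational matrix $T$, to the matrix with all entries $1/n$. The map
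\begin{equation}\label{eq:normalize}
A\mapsto\tfrac{3n}{2}\,TAT^{-1}
\end{equation}
sends a neighborhood of $e_0e_0^\top$ to matrices with entries in $(1,2)$. It changes none of $\rho$, $N$ and $\Nd$. We therefore compute before applying it.

\subsection{The worst case}

\begin{thm}\label{thm:worst}
Let $n\ge5$ and
$$
p_n=(n-3)\Big(\binom{n-3}2+1\Big)=\frac{n^3}2-O(n^2).
$$
There is $c_n>0$ with the following property. For each $\eps\in(0,1/4]$ there are an alphabet and a nonempty open set of families $\cM\in\cP_n$ on that alphabet, all satisfying
\begin{align*}
N(\cM,\rho(\cM)+\eps)&\ge c_n\eps^{-p_n/2},\\
\Nd(\cM,\rho(\cM)+\eps)&\ge c_n\eps^{-p_n}.
\end{align*}
\end{thm}
\begin{proof}
Put $k=n-3$, $L=\binom k2$ and $H=\lceil\eps^{-(L+1)}\rceil$. Name the standard basis $e_0,e_1,\dots,e_k,a,b$, and identify $\re^k$ with the span of $e_1,\dots,e_k$. Let $\theta>0$ be small.

\emph{The family.} Number the pairs $(i,j)$, $1\le i<j\le k$, as $c=1,\dots,L$, in such a way that $j$ is nonincreasing. For the $c$-th pair and for $g,v\in\Gamma_H$, define the $n\times2$ matrices
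\begin{align*}
X_c&=[e_0+\theta e_j,\ e_i],&Y_c&=[e_0+\theta e_i,\ e_j],\\
X_{L+1}&=[e_0+\theta v,\ b],&Y_0&=[e_0+\theta g,\ a].
\end{align*}
The family contains the matrices
$$
X_{c+1}\operatorname{diag}(1,\theta)\,Y_c^\top,\qquad0\le c\le L,
$$
which we say have type $c$. There is one matrix of type $0$ for each $g$, and one of type $L$ for each $v$. The family also contains the rank-one matrices $x_\xi e_0^\top$ and $e_0s_\eta^\top$ for $\xi,\eta\in\Gamma_H$, where
$$
x_\xi=e_0+\theta(\xi+a),\qquad s_\eta=e_0+\theta(\eta+b).
$$
All these matrices equal $e_0e_0^\top+O(\theta)$, uniformly in $H$. Fix $\theta$, depending only on $n$, so that \eqref{eq:normalize} gives entries in $(1,2)$.

\emph{Long products have rank one.} Let $1\le c\le c'\le L$, with pairs $(i,j)$ and $(i',j')$. Then $i'<j'\le j$, so
$$
Y_c^\top X_{c'}=
\begin{bmatrix}1+\theta^2[i=j']&\ \theta[i=i']\\ \theta[j=j']&0\end{bmatrix}.
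$$
The determinant is $-\theta^2$ if $c=c'$ and zero otherwise. Moreover, $Y_0^\top X_{c'}$ always has a zero second row, and $Y_c^\top X_{L+1}$ always has a zero second column. Thus $Y_c^\top X_{c'}$ is singular whenever $c<c'$. In a word whose product has rank two, the types must therefore strictly increase. All products of length $L+2$ have rank one.

\emph{Condition (ii).} Let $w_{gv}$ consist of the letters of types $0,1,\dots,L$ in this order, with parameters $g$ and $v$. Its length is $\ell=L+1$. We have
\begin{align*}
Y_0^\top x_\xi&=(1+\theta^2g^\top\xi,\ \theta)^\top,\\
X_{L+1}^\top s_\eta&=(1+\theta^2v^\top\eta,\ \theta)^\top.
\end{align*}
The matrix $Z$ of Lemma~\ref{lem:test} is a product of $2\times2$ matrices, and multiplying their determinants gives
$$
|\det Z|=\theta^{3L+7}\,|g^\top(\xi-\xi')|\,|v^\top(\eta-\eta')|.
$$
The entries of $Z$ are bounded in terms of $n$. So (ii) holds with some $\kappa=\kappa(n)>0$.

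\emph{Perturbation.} Let $\cM$ now be any family close enough to the one just built. Replace $x_\xi$ by the right Perron vector of the perturbation of $x_\xi e_0^\top$. Replace $s_\eta$ by the left Perron vector of the perturbation of $e_0s_\eta^\top$. Normalized by their $e_0$ coordinate, these vectors vary continuously.

Condition (ii) consists of finitely many inequalities. Those in which $g^\top(\xi-\xi')$ or $v^\top(\eta-\eta')$ vanishes hold trivially. The others become strict when $\kappa$ is halved. So (ii) persists with $\kappa/2$.

After normalization, let $\beta$ be the largest ratio on the orthant of a product of length $L+2$. It is continuous in the family and vanishes for the unperturbed one. Cutting words into blocks of length $L+2$ and using \eqref{eq:pidelta} gives $\rho(\cM)\le\beta^{1/(L+2)}$. We may thus assume $\rho(\cM)\le\eps$.

\emph{Condition (i).} Take a $(\rho(\cM)+\eps)$-certificate with $N$ states. It is also a $2\eps$-certificate. Let $\alpha_\xi$ and $\omega_\eta$ be $N$ repetitions of the letters that define $x_\xi$ and $s_\eta$. A path labeled by $N$ copies of a letter $A$ visits some state $q$ twice, so $A^j\cK_q\subseteq\cK_q$ for some $j\ge1$. By the Perron--Frobenius theorem for cones, $\cK_q$ and $\cK_q^*$ contain right and left eigenvectors of $A^j$ for its spectral radius. Since $A$ is similar to a positive matrix, these are multiples of the Perron vectors of $A$. Push the first forward to the end of the path, and pull the second back to its start. This proves (i).

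Lemma~\ref{lem:test} with $\gamma=2\eps$ now gives both bounds, since $k(L+1)=p_n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:worst} determine the deterministic exponent over $\cP_n$ up to $O(n^2)$. The open sets contain invertible families with no common invariant subspace. Those assumptions therefore do not improve the uniform bound, and for large $n$ the constant in Proposition~\ref{prop:generic} must depend on the family.

\subsection{One family for all accuracies}

The alphabet in Theorem~\ref{thm:worst} has on the order of $\eps^{-p_n}$ letters. We now show that a cubic exponent does not require a growing alphabet. The grid points will be written digit by digit. Each stage will contain a Jordan block, so that a stay of $h$ steps amplifies the signal by a factor $h$. This calls for three-dimensional stages, and the main point is to fit quadratically many of them into $\re^n$.

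\begin{thm}\label{thm:fixed}
Let $m\ge2$, $k\ge1$, $n\ge2m+2k+3$ and $L=\binom m2$. There are a family $\cM\in\cP_n$ of rational matrices, with $\rho=\rho(\cM)>0$, and a constant $c_\cM>0$ such that, for all $\eps\in(0,1/4]$,
\begin{align*}
N(\cM,\rho+\eps)&\ge c_\cM\,\eps^{-kL/2},\\
\Nd(\cM,\rho+\eps)&\ge c_\cM\,\eps^{-kL}.
\end{align*}
Moreover, $\pi(A_w)\ge c_\cM|w|^L\rho^{|w|}$ for arbitrarily long words $w$.
\end{thm}

For large $n$, the choice $m=\lfloor n/3\rfloor$ and $k=\lfloor(n-3)/2\rfloor-m$ gives $kL/2=n^3/216-O(n^2)$.

\begin{proof}
Among the standard basis vectors, single out $e_0$, $a_1,\dots,a_m$, $b_1,\dots,b_m$, and two further groups of $k+1$ vectors. Let $\theta>0$ be a small rational number.

\emph{The stages.} We construct matrices $X_c,Y_c$, $0\le c\le L+1$, whose first columns are $e_0+O(\theta)$, such that
\begin{equation}\label{eq:stages}
Y_c^\top X_c=I,\qquad\operatorname{rank}(Y_c^\top X_{c'})\le1\ \text{ for }c\ne c'.
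\end{equation}
The columns of $X_0=Y_0$ are $e_0$ and the first group. Those of $X_{L+1}=Y_{L+1}$ are $e_0$ and the second group. Identify $1,\dots,L$ with the two-element subsets of $\{1,\dots,m\}$. For $c=\{i,j\}$, $i<j$, put
\begin{align*}
u_c&=e_0+\theta(a_i+a_j),&p_i&=b_i/\theta,\\
\bar u_c&=e_0+\theta(b_i+b_j),&\bar p_i&=a_i/\theta+\theta b_i,
\end{align*}
where $p_i,\bar p_i$ are defined in this way for every $i\le m$. Set
\begin{align*}
X_c&=[u_c,\ p_i-u_c,\ p_j-u_c],\\
Y_c&=[\bar u_c,\ \bar u_c-\bar p_j,\ \bar u_c-\bar p_i].
\end{align*}
For all pairs $c,c'$ and all indices $i,i'$, the inner products are
\begin{gather*}
\bar u_c^\top u_{c'}=1,\qquad\bar p_i^\top p_{i'}=[i=i'],\\
\bar u_c^\top p_i=\bar p_i^\top u_c=[i\in c].
\end{gather*}
They give $Y_c^\top X_c=I$. Distinct pairs $c=\{i,j\}$ and $c'=\{i',j'\}$ share at most one element, so
$$
[\bar u_c,\bar p_i,\bar p_j]^\top[u_{c'},p_{i'},p_{j'}]=
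\begin{bmatrix}1\\{[i\in c']}\\{[j\in c']}\end{bmatrix}
\begin{bmatrix}1\\{[i'\in c]}\\{[j'\in c]}\end{bmatrix}^{\!\top}\!.
$$
This matrix has rank one, and it has the same rank as $Y_c^\top X_{c'}$. If $c\neq c'$ and one of them is $0$ or $L+1$, then $Y_c^\top X_{c'}$ has a single nonzero row or a single nonzero column. This proves \eqref{eq:stages}.

\emph{The family.} Let $r=1/B$ for a large integer $B\ge4$. Each matrix of the family has the form $X_{c'}GY_c^\top$. It is a \emph{loop} if $c'=c$ and a \emph{link} if $c'=c+1$. Use coordinates $(t,y,z)$ at each stage, with $t,z\in\re$. Here $y\in\re^k$ at stages $0$ and $L+1$, and $y\in\re$ at the others. The maps $G$ are as follows.
\begin{itemize}
\item The loops at stage $0$ are, for $\zeta\in\Gamma_B$,
\begin{align*}
F(t,y,z)&=(t,0,0),\\
P_\zeta(t,y,z)&=(t,\ r(y+t\zeta),\ 0),\\
R_\zeta(t,y,z)&=(t,\ r^2y,\ r(z+\zeta^\top y)).
\end{align*}
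\item The loops at stage $L+1$ are $F^\top$, $P_\zeta^\top$ and $R_\zeta^\top$.
\item Each stage $1,\dots,L$ has one loop,
$$
J(t,y,z)=(t,\ ry,\ r(y+z)).
$$
\item The link from $c$ to $c+1$ sends $(t,y,z)$ to $(t,rz,0)$ if $c<L$, and to $(t,0,rz)$ if $c=L$.
\end{itemize}
Each $G$ equals $\operatorname{diag}(1,0,\dots,0)+O(r)$. Choose first $\theta$ and then $r$ small enough that \eqref{eq:normalize} gives a family in $\cP_n$. The links, $J$ and the $R_\zeta$ have the block form $\operatorname{diag}(1,O(r))$, so we may also assume that they have norm one. The family is now fixed.

\emph{The radius is $r$.} Suppose that some letter of a word does not start at the stage where the previous letter ended. By \eqref{eq:stages} the product has rank one, so $\pi(A_w)=0$. For all other words, $A_w=X_{c'}G_wY_c^\top$, where $G_w$ is the product of the maps $G$. These maps are nonnegative with top left entry $1$. Hence $\|G_w\|\ge1$, and $\|A_w\|$ is bounded away from zero because $G_w=Y_{c'}^\top A_wX_c$.

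Such a word consists of at most $L+2$ runs of loops and at most $L+1$ links. The loops of a given stage are all lower triangular or all upper triangular. Each has one diagonal entry $1$ and the others in $[0,r]$. Their exterior squares are then simultaneously triangular, with diagonal entries in $[0,r]$. So $\|\ext G_w\|$ is at most $r^{|w|}$ times a polynomial in $|w|$, and $\rho\le r$. The powers of a loop $J$ are bounded, and $J$ has eigenvalues $1,r,r$. Hence $\rho=r$.

\emph{Condition (i).} Let $h\ge1$ and $H=B^h$. Each $\xi\in\Gamma_H$ has a unique expansion $\xi=\sum_{j=1}^hr^{j-1}\zeta_j$ with $\zeta_j\in\Gamma_B$. Define
$$
\mathbf P_\xi=P_{\zeta_1}\cdots P_{\zeta_h}F,\qquad
\mathbf R_\xi=R_{\zeta_h}\cdots R_{\zeta_1}.
$$
Direct computation gives
\begin{equation}\label{eq:digits}
\begin{aligned}
\mathbf P_\xi(t,y,z)&=t\,(1,r\xi,0),\\
\mathbf R_\xi(t,y,0)&=(t,\ r^{2h}y,\ r^h\xi^\top y).
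\end{aligned}
\end{equation}
Let $\alpha_\xi$ be the word at stage $0$ with product $\mathbf P_\xi$, and let $\omega_\eta$ be the word at stage $L+1$ with product $\mathbf P_\eta^\top$. Put
$$
x_\xi=X_0(1,r\xi,0),\qquad s_\eta=Y_{L+1}(1,r\eta,0).
$$
The image of $A_{\alpha_\xi}$ is the line through $x_\xi$. This gives the first half of (i), for any certificate. The kernel of $A_{\omega_\eta}$ is $s_\eta^\perp$. If $\omega_\eta$ can be read from $q$, then $s_\eta$ does not vanish on the convex set $\cK_q\setminus\{0\}$. This gives the second half.

\emph{Condition (ii).} The word $w_{gv}$ applies $\mathbf R_g$ at stage $0$. It then follows all the links, applying $J^h$ at each of the stages $1,\dots,L$. Finally it applies $\mathbf R_v^\top$ at stage $L+1$. Its length is
$$
\ell=(L+2)h+L+1.
$$
Since $J^h(t,y,0)=(t,r^hy,hr^hy)$, the vector $(1,r\xi,0)$ reaches stage $L+1$ as
$$
(1,\ 0,\ r^{\ell-h+1}h^L\,g^\top\xi).
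$$
Pairing this with $\mathbf R_v(1,r\eta,0)$ and using \eqref{eq:digits}, we obtain
$$
s_\eta^\top A_{w_{gv}}x_\xi=1+\beta\,(g^\top\xi)(v^\top\eta),\qquad\beta=r^{\ell+2}h^L.
$$
Consequently
\begin{equation}\label{eq:detZ}
\det Z=\beta\;g^\top(\xi-\xi')\;v^\top(\eta-\eta').
\end{equation}
As $\beta\le(hr^h)^L\le1$, the entries of $Z$ lie in $[1,1+k^2]$. So (ii) holds with $\kappa=\beta/(1+k^2)^2$.

\emph{The bounds.} Take $\gamma=r+\eps\le1/2$ and $h=\lceil1/\eps\rceil$. Then $(\gamma/r)^\ell\le e^{B\eps\ell}$ is bounded independently of $\eps$. Thus both $\kappa/\gamma^\ell$ and $H=B^h$ are at least a constant times $\eps^{-L}$. Lemma~\ref{lem:test} gives the bounds on $N$ and $\Nd$.

For the last assertion, use \eqref{eq:detZ} with $\xi'=\eta'=0$ and $g=v=\xi=\eta=(1-1/H,0,\dots,0)$. Then $|\det Z|\ge\beta/16$. The vectors $x_\xi,s_\eta$ and the matrices $A_{w_{gv}}$ are bounded independently of $h$. Hence $\pi(A_{w_{gv}})$ is at least a constant times $h^Lr^\ell$, for every $h$.
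\end{proof}

When a family has joint spectral radius $\hat\rho>0$, the norms of its products of length $\ell$ are $O(\ell^{n-1}\hat\rho^{\,\ell})$; see for instance \cite[Lemma~5]{EW}. Projective transients can be much larger.

\begin{cor}
Let $n\ge9$. Let $d_n$ be the infimum of the numbers $d$ such that every $\cM\in\cP_n$ with $\rho(\cM)>0$ satisfies $\max_{|w|=\ell}\pi(A_w)=O(\ell^d\rho(\cM)^\ell)$. Then
$$
\binom{\lfloor(n-5)/2\rfloor}{2}\le d_n\le\binom n2-1.
$$
\end{cor}
\begin{proof}
For the lower bound, take $k=1$ in Theorem~\ref{thm:fixed}. For the upper bound, take $\eps=\rho(\cM)/\ell$ in Lemma~\ref{lem:transient}.
\end{proof}

\section{Conclusions and further directions}

For a finite family with a common contracting cone, path-complete positivity certifies every ratio above the joint projective radius. Unlike for norms, the automaton cannot be dispensed with, and in the worst case its size is a power of $1/\eps$ with an exponent cubic in the dimension. One factor of order $n$ is the dimension of the set that the cones must cover. The factor of order $n^2$ is the length of the chains that projective transients can follow. The lower bounds concern the certificates themselves, so they apply to every algorithm that outputs one explicitly.

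Three gaps remain. For general automata, we have placed the leading coefficient of the worst-case exponent between $1/4$ and $1/2$ without determining it. For fixed families, the corresponding range is $1/216$ to $1/2$. For fixed invertible irreducible families, the exponent is at most $2(n-1)$ by Proposition~\ref{prop:generic}, and we have no matching lower bound.

\end{document}
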